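# The typical VC entropy of structured data: an exact formula up to the satisfiability transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier in dimension $n$ must assign one label to each of $p=\alpha n$ randomly oriented groups of points. I prove a variational formula for the exponential number of labelings that it realizes on a typical data set. The formula holds for every geometry of the groups, every nonnegative margin and every noncritical load. It shows that the typical Vapnik–Chervonenkis entropy is concave in the load and leaves the line $\alpha\log 2$ at the storage capacity. The entropy then returns continuously to zero, with infinite slope, exactly where the last labeling disappears. For pairs of points, the known mean-field count comes from one choice of order parameter, and it is exponentially too large near the transition.

***Introduction—*** The Vapnik–Chervonenkis (VC) entropy is the logarithm of the number of labelings that a model can produce on given inputs. For linear classifiers on points in general position it was computed by Cover [1], and it never decreases with the sample size. Rotondo, Pastore and Gherardi [2] studied inputs that come in groups sharing a label. They found that the entropy rises and then falls, and they associated its zero with a satisfiability transition beyond the storage capacity. They predicted the same behavior for margin classifiers, for which they had no counting method.

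Their count is a mean-field average over data sets, and such an average can be dominated by rare samples. This Letter determines the count on a typical sample, with or without a margin. It also proves that this count is non-monotonic inside the satisfiable phase. To my knowledge, even the existence of the typical entropy above capacity had not been established.

***Averages and volumes—*** For groups of $k$ points, the analysis of [2] rests on the recurrence of [3]:
$$C_{n,p+1}=\sum_{l=0}^k\theta_l^k\,C_{n-l,p},\qquad C_{n\ge1,1}=2,\quad C_{n\le0,p}=0.\tag{1}$$
Later work [4,5] applied the replica method to the volume of admissible weights, and predicted full replica symmetry breaking at the transition. The storage capacity, which concerns one random labeling, is well understood [6–8]. Parisi formulas for spherical perceptrons with scalar patterns were proved in 2026; see [9], and [10] for related results.

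These results concern volumes or a single labeling. A count gives equal weight to all labelings, however small their volumes. To reach it I sum small powers of the volumes, an idea from the multifractal analysis of perceptrons [11]. The sum is bounded by Mourrat's contact-point method [12] and by the Aizenman–Sims–Starr scheme [13]. I claim no novelty for that two-sided strategy, which belongs to the line of work of [9,10]. It is carried out below because the patterns here are vector-valued and the labels are summed at an intermediate level of the hierarchy.

***Typical entropy of structured data—*** Fix a compact set $\mathcal M\subset S^{d-1}$ that spans $\mathbb R^d$ and lies in an open hemisphere. (Without the last condition no group can be labeled consistently.) The groups are $\Xi_\mu=O_\mu\mathcal M$, $\mu\le p$, where the $O_\mu:\mathbb R^d\to\mathbb R^n$ are independent uniform isometries. The multiplets of [2] are the case $\mathcal M=\{e_1,\dots,e_k\}$ with $e_a\cdot e_b=\rho_{ab}$.

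Fix a margin $\kappa\ge0$. Call $\sigma\in\{\pm1\}^p$ *admissible* if some unit vector $w$ satisfies
$$\sigma_\mu\sqrt n\,w\cdot\xi>\kappa\qquad\text{for all }\mu\text{ and all }\xi\in\Xi_\mu .$$
Let $N_{n,p}$ be the number of admissible $\sigma$. Call the problem *structured* unless $d=1$ and $\kappa=0$, which is Cover's case. Put
$$K=\{x\in\mathbb R^d:e\cdot x\ge\kappa\ \ \forall e\in\mathcal M\},\qquad h_\pm(x)=\operatorname{dist}(x,\pm K).$$
The set $K$ is closed and convex, has nonempty interior, and satisfies $\lambda K\subset K$ for $\lambda\ge1$.

Throughout, $g$ is a standard Gaussian vector and
$$T_{m,\tau}\phi(x)=\frac1m\log\mathbb E\,e^{m\phi(x+\sqrt\tau g)},$$
read as $\mathbb E\phi(x+\sqrt\tau g)$ when $m=0$. Let $\zeta\ge0$ be a nondecreasing step function on $[0,1)$. The *$\zeta$-flow* of $\phi$ is defined by $\Phi(1,\cdot)=\phi$ and by $\Phi(t,\cdot)=T_{m,t'-t}\Phi(t',\cdot)$ whenever $\zeta=m$ on $[t,t')$. It solves
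$$\partial_t\Phi+\tfrac12(\Delta\Phi+\zeta|\nabla\Phi|^2)=0 .$$
The flow is nondecreasing in $\zeta$ and in $\phi$, and convex in $\phi$.

For $\chi>0$ define the entropic term
$$S(\zeta,\chi)=\frac12\int_0^1\frac{dt}{D(t)},\qquad D(t)=\chi+\int_t^1\zeta .$$
For $\zeta\le1$, the energetic term $U(\zeta,\chi)$ is the value at $(0,0)$ of the $\zeta$-flow of
$$\phi_\chi=\log\big(e^{-h_+^2/2\chi}+e^{-h_-^2/2\chi}\big).$$
Set
$$s(\alpha)=\inf_{\chi>0,\ 0\le\zeta\le1}\big\{S(\zeta,\chi)+\alpha\,U(\zeta,\chi)\big\},\tag{2}$$
and let $\alpha_{\rm s}=\sup\{\alpha:s(\alpha)>-\infty\}$ and $\alpha_{\rm c}=1/\mathbb E\,h_+(g)^2$.

**Theorem 1.** *Let $n\to\infty$ with $p/n\to\alpha>0$. If $\alpha<\alpha_{\rm s}$, then $n^{-1}\log N_{n,p}\to s(\alpha)$ in probability. If $\alpha>\alpha_{\rm s}$, then $\mathbb P(N_{n,p}=0)\to1$.*

**Theorem 2.** *(a) The function $s$ is concave, and $s(\alpha)=\alpha\log2$ exactly when $\alpha\le\alpha_{\rm c}$.*

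*(b) For every structured problem, $\alpha_{\rm c}<\alpha_{\rm s}<\infty$. The function $s$ is continuous on $[0,\alpha_{\rm s}]$, positive in the interior, and $s(\alpha_{\rm s})=0$.*

*(c) For every structured problem, $s(\alpha)/(\alpha_{\rm s}-\alpha)\to\infty$ as $\alpha\uparrow\alpha_{\rm s}$.*

The value $\alpha_{\rm c}$ is the known storage capacity [6–8]. Below, "whp" means with probability tending to one, and $C,c$ are positive constants that may change from line to line.

***Flattening the order parameter—*** The cavity method will produce functions $\zeta$ that exceed $1$. The first step shows that they cannot lower the infimum (2).

For any nondecreasing step function $\zeta\ge0$, let $\Phi_\pm$ be the $\zeta$-flow of $-h_\pm^2/2\chi$. Define $t_0\in[0,1]$ by $\zeta\le1$ on $[0,t_0)$ and $\zeta>1$ on $[t_0,1)$. Extend $U(\zeta,\chi)$ as the value $\Phi(0,0)$ of the flow started at time $t_0$ from
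$$\Phi(t_0,\cdot)=\log\big(e^{\Phi_+(t_0,\cdot)}+e^{\Phi_-(t_0,\cdot)}\big).\tag{3}$$

**Lemma 1.** *(a) The function $\Phi_\pm(t,\cdot)$ is concave, $\Phi_\pm+|x|^2/2D(t)$ is convex, and $\Phi_\pm\le-h_\pm^2/2D(t)$.*

*(b) Let $m\in\{0,1\}$ and $\zeta\ge m$ on $[t_1,1)$. Put*
$$\tilde D(t)=D(t_1)\exp\Big(-m\int_{t_1}^t\frac1D\Big),\qquad\tau=\int_{t_1}^1\frac{\tilde D}{D}.$$
*Then $\tau\ge1-t_1$ and $\Phi_\pm(t_1,\cdot)\ge T_{m,\tau}\big(-h_\pm^2/2\tilde D(1)\big)$.*

*Proof.* (a) All three properties hold at $t=1$, because $h_\pm$ and $|x|^2-h_\pm^2$ are convex. Concavity propagates by Prékopa's theorem, which says that marginals of log-concave functions are log-concave.

Suppose that $\psi=\phi+|x|^2/2a$ is convex, and put $\lambda=a/(a+m\tau)$. Completing the square gives
$$T_{m,\tau}\phi(x)+\frac{|x|^2}{2(a+m\tau)}=T_{m,\lambda\tau}\psi(\lambda x)+\text{const},\tag{4}$$
which is convex.

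For the last property, use $-h_\pm^2/2a\le-bh_\pm+ab^2/2$ with $b\ge0$, and bound $h_\pm$ below by a tangent plane at $x$. This gives $T_{m,\tau}(-h_\pm^2/2a)\le-bh_\pm+(a+m\tau)b^2/2$. Now optimize in $b$.

(b) Since $(\log D)'=-\zeta/D\le(\log\tilde D)'$, the function $\beta=\tilde D-D$ is nonnegative. Hence $\tau\ge1-t_1$. Define
$$\hat\Phi(t,x)=\max_v\big[\Phi_\pm(t,x+\beta v)-\beta|v|^2/2\big].$$
The optimal point $x'=x+\beta v$ solves $x'=x+\beta\nabla\Phi_\pm(t,x')$. By concavity and the implicit function theorem it is smooth within each step of $\zeta$. We have $\nabla\hat\Phi(t,x)=\nabla\Phi_\pm(t,x')$ and $\beta'=\zeta-m\tilde D/D$, so
$$\partial_t\hat\Phi=\partial_t\Phi_\pm(t,x')+\frac{\beta'}2|\nabla\hat\Phi|^2=-\frac12\Delta\Phi_\pm(t,x')-\frac{m\tilde D}{2D}|\nabla\hat\Phi|^2 .$$
An eigenvalue $-\nu$ of $\nabla^2\Phi_\pm(t,x')$ becomes the eigenvalue $-\nu/(1+\beta\nu)$ of $\nabla^2\hat\Phi(t,x)$. By (a), $0\le\nu\le1/D$, so $1+\beta\nu\le\tilde D/D$. Therefore
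$$\partial_t\hat\Phi+\frac{\tilde D}{2D}\big(\Delta\hat\Phi+m|\nabla\hat\Phi|^2\big)\le0 .$$
By Itô's formula, $e^{\hat\Phi}$ (if $m=1$) or $\hat\Phi$ (if $m=0$) is a supermartingale along a Brownian motion run at speed $\tilde D/D$. The endpoint values are $\hat\Phi(t_1,\cdot)=\Phi_\pm(t_1,\cdot)$ and $\hat\Phi(1,\cdot)=-h_\pm^2/2\tilde D(1)$. ∎

**Proposition 1.** *The inequality $S(\zeta,\chi)+\alpha U(\zeta,\chi)\ge s(\alpha)$ holds for every nondecreasing step function $\zeta\ge0$.*

*Proof.* Apply Lemma 1(b) with $m=1$ and $t_1=t_0$, so that $\tau=D(t_0)-\tilde D(1)$. Replace $[t_0,1)$ by an interval of length $\tau$ on which $\zeta=1$, and replace $\chi$ by $\tilde D(1)$. This does not increase $U$. It preserves $D$ on $[0,t_0]$, and it preserves $S$ because $\log(D(t_0)/\tilde D(1))=\int_{t_0}^11/D$.

The new time horizon is $H=t_0+\tau\ge1$. Divide time and $\chi$ by $H$, and divide space by $\sqrt H$. This restores horizon $1$, preserves $S$, and replaces $K$ by $K/\sqrt H\supset K$. Shrinking this set back to $K$ does not increase $U$. The resulting pair is allowed in (2). ∎

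***A synaptic volume that counts labelings—*** Let $G_\mu$ be independent $d\times n$ standard Gaussian matrices, stacked into a matrix $G$. Let $dw$ be the uniform probability measure on $S^{n-1}$. For $y\in(0,1)$ put $f_\pm=-h_\pm^2/2y^2$ and
$$\mathcal V_y=\sum_{\sigma\in\{\pm1\}^p}\Big(\int dw\,\exp\sum_{\mu\le p}f_{\sigma_\mu}(G_\mu w)\Big)^{y}.$$

**Proposition 2.** *For fixed $y$, $\operatorname{Var}\log\mathcal V_y=O(n)$. As $y\to0$, both the upper and the lower limit in $n$ of $n^{-1}\mathbb E\log\mathcal V_y$ tend to $s(\alpha)\in[-\infty,\infty)$.*

The proof occupies this section and the next two.

A *path* $q$ consists of levels $0=m_0<m_1<\dots<m_{r+1}=1$, one of which is $m_{j_*}=y$, and values $0\le q_0\le\dots\le q_r<1$. Regard it as the function equal to $q_j$ on $[m_j,m_{j+1})$. Put $q_{-1}=0$ and $q_{r+1}=1$, and let $\zeta_q=m_j$ on $[q_{j-1},q_j)$.

Let $f=(f_\sigma)$ be any finite family of functions on a Euclidean space, with $\sigma$ uniformly distributed. Start from $f_\sigma\big(\sum_{j=0}^{r+1}\sqrt{q_j-q_{j-1}}\,g_j\big)$. Apply $m_j^{-1}\log\mathbb E_{g_j}e^{m_j(\cdot)}$ for $j=r+1,\dots,0$, averaging over $\sigma$ together with $g_{j_*}$. Call the result $V_f(q)$. For the family $f_\pm$ above, and for the scalar function $f^\circ(x)=-x^2/2y^2$,
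$$\log2+yV_f(q)=U(\zeta_q/y,\,y),\qquad yV_{f^\circ}(q)=-S(\zeta_q/y,\,y).\tag{5}$$
The first identity is a rescaling. The second holds because the flow of $-x^2/2\chi$ is $-x^2/2D(t)-\frac12\int_t^11/D$.

I use the following standard facts [14,15]. Let $(v_\gamma)_{\gamma\in\mathbb N^r}$ be the Ruelle cascade with parameters $m_1,\dots,m_r$. Write $\gamma|j$ for the depth-$j$ ancestor of $\gamma$, and $\gamma\wedge\gamma'$ for the depth of the last common ancestor. Put independent marks on the nodes, identically distributed at each depth. Let $Y_\gamma$ be a fixed function of the marks on the path to $\gamma$, with $e^{Y_\gamma}$ integrable given the root mark.

**(R1)** Given the root mark, the mean $Y_0$ of $\log\sum_\gamma v_\gamma e^{Y_\gamma}$ is obtained by applying $m_j^{-1}\log\mathbb E\,e^{m_j(\cdot)}$ to the marks at depths $j=r,\dots,1$. The conditional variance is bounded in terms of the $m_j$ alone. Indeed, $\sum v_\gamma e^{Y_\gamma-Y_0}$ is a ratio of two variables, each distributed as the total mass of the unnormalized cascade.

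**(R2)** Two leaves drawn with weights proportional to $v_\gamma e^{Y_\gamma}$ satisfy $\gamma\wedge\gamma'\ge j$ with averaged probability $1-m_j$.

**(G)** Let $(R_{ll'})$ and $(L_{ll'})$ be jointly exchangeable, positive semidefinite infinite arrays with unit diagonals. Suppose that they obey the Ghirlanda–Guerra identities
$$M\,\mathbb E\,\Theta\varphi_{1,M+1}=\mathbb E\Theta\ \mathbb E\varphi_{12}+\sum_{l=2}^M\mathbb E\,\Theta\varphi_{1l},\qquad\varphi_{ll'}=\varphi(R_{ll'},L_{ll'}),\tag{6}$$
for all $M$, all bounded $\varphi$ and all bounded functions $\Theta$ of the entries with indices at most $M$. Then $R_{12}$ and $L_{12}$ are nonnegative nondecreasing functions of their sum, and their joint law determines the law of the arrays. Identities (6) hold for the arrays with off-diagonal entries $(q_{\gamma^l\wedge\gamma^{l'}},\mathbf 1\{\gamma^l\wedge\gamma^{l'}\ge j_*\})$ sampled from a cascade.

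For two configurations $(w,\gamma)$ and $(w',\gamma')$ set
$$R=w\cdot w',\qquad L=\mathbf 1\{\gamma\wedge\gamma'\ge j_*\},\qquad Q=(R+3L)/4 .$$
Then $(R,L)$ is a continuous function of $Q$ on its range. Let $H_i$ be independent centered Gaussian fields with covariances
$$Q^i=(R/4)^i+L\big[((R+3)/4)^i-(R/4)^i\big].$$
The bracket is a polynomial in $R$ with nonnegative coefficients. So $H_i$ is built from marks at the root and at depth $j_*$.

Attach independent uniform labels $(\sigma_\mu)_{\mu\ge1}$ to each node of depth $j_*$, and a standard Gaussian $z\in\mathbb R^n$ to every node. With $P$ Poisson of mean $\beta n$, define
$$H(w,\gamma)=\sum_{\mu\le P}f_{\sigma_\mu(\gamma|j_*)}(G_\mu w)+\sum_{j=0}^r\Big(\sqrt{na_j}\,z_{\gamma|j}\cdot w-\frac{na_j}2\Big)+n^{1/3}\sum_{i=1}^n2^{-i}u_iH_i .$$
Let $\mathcal Z=\sum_\gamma v_\gamma\int e^H dw$ and $F_n(\beta,a,u)=\mathbb E\log\mathcal Z$, and let $\langle\cdot\rangle$ be the Gibbs average. For a fresh pattern $G'$ with fresh labels $\sigma'$, write
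$$\mathcal C(f)=\mathbb E\log\big\langle e^{f_{\sigma'(\gamma|j_*)}(G'w)}\big\rangle .$$
By Jensen's inequality, $\mathbb Ef_\sigma(g)\le\mathcal C(f)\le0$. Poisson differentiation and Gaussian integration by parts give
$$\partial_\beta F_n=n\,\mathcal C(f),\qquad\partial_{a_j}F_n=-\frac n2\,\mathbb E\langle R\,\mathbf 1\{\gamma\wedge\gamma'\ge j\}\rangle,\qquad\partial_{u_i}F_n=n^{2/3}4^{-i}u_i\big(1-\mathbb E\langle Q^i\rangle\big).\tag{7}$$

Uniformly for bounded parameters, $\operatorname{Var}\log\mathcal Z=O(n)$. By (R1) it suffices to check this for $Y_0$. Its gradient in the Gaussian root variables is an average of gradients of $H$, so its squared norm is at most $C(n+P+\|G\|^2)$. The Gaussian Poincaré inequality therefore controls the variance given $P$. The conditional mean is Lipschitz in $P$, by the Jensen bound just used for $\mathcal C(f)$.

When $a=u=0$ and $P=p$, we have $\log\mathcal V_y=p\log2+yY_0$. This proves the variance claim of Proposition 2. It also gives, uniformly in $u\in[1,3]^n$,
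$$n^{-1}\mathbb E\log\mathcal V_y=\alpha\log2+y\,F_n(\alpha,0,u)/n+o(1).\tag{8}$$

Let $\Omega_n$ be the sum over $i\le n$ of the symmetric second differences of $F_n$ in $u_i$, with step $n^{-1/12}$. Each term is nonnegative by convexity.

**Lemma 2.** *Take a sequence of parameters with $\beta,a$ bounded, $u\in[1,3]^n$ and $\Omega_n\le\sqrt n\log n$. Along a subsequence, $R$ converges in law under $\mathbb E\langle\cdot\rangle$ to a variable with quantile function $\bar q:[0,1)\to[0,1]$. Moreover, there are paths $q^{(k)}\to\bar q$ in $L^1$ such that*
$$\mathcal C(f)\to\lim_kV_f(q^{(k)})$$
*for every finite family of continuous functions with $-C(1+|x|^2)\le f_\sigma\le0$.*

*Proof.* Fix $i$. Put $\lambda=2^{-i}n^{1/4}$, $W_\pm=\log\langle e^{\pm\lambda H_i}\rangle$ and $b=\mathbb E(W_+-W_-)/2\lambda$. Jensen's inequality gives
$$\lambda\langle|H_i-b|\rangle\le\log2+\max_\pm(W_\pm\mp\lambda b).$$
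Each $W_\pm\mp\lambda b$ has mean at most $\Omega_n/2$ and variance $O(n)$. Hence $\mathbb E\langle|H_i-b|\rangle=o(n^{1/3})$.

Integrate by parts in $\mathbb E\langle\Theta H_i\rangle-\mathbb E\langle\Theta\rangle\mathbb E\langle H_i\rangle$, with $H_i$ evaluated on the first replica. This gives (6) for $\varphi=Q^i$, up to $o(1)$. Since $Q$ determines $(R,L)$, every subsequential limit of the arrays satisfies (6).

By (G) and (R2), the limit of $(R,L)$ has the law of $(\bar q(m),\mathbf 1\{m\ge y\})$ with $m$ uniform on $[0,1)$. Choose paths $q^{(k)}\to\bar q$. By uniqueness in (G), their cascade arrays converge to the same limit.

For bounded $f$, each moment of $\langle e^f\rangle$ is the mean of a continuous function of finitely many entries of the arrays. Approximate the logarithm by polynomials and use (R1) to obtain the claim.

For general $f$, truncate below at $-b'$. Two applications of Jensen's inequality show that this changes $\mathcal C(f)$, and likewise $V_f(q)$, by at most $\mathbb E\log(1+e^{-b'-f_\sigma(g)})$. This bound tends to zero as $b'\to\infty$. ∎

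***Upper bound on the volume—*** Fix a path $q$, and set
$$\Lambda(t)=\int_t^1\zeta_q,\qquad\Sigma(q)=\frac12\int_0^{q_r}\frac{dt}{\Lambda(t)}+\frac12\log(1-q_r).$$
Two estimates are needed. The first is that, uniformly for bounded $a$ and $u$,
$$\frac{F_n(0,a,u)}n+\frac12\sum_{j=0}^ra_j\int_{m_j}^1q\ \le\ \Sigma(q)+o(1).\tag{9}$$
By (7) we may take $u=0$. Put $\Lambda_j=\Lambda(q_j)$, $b_0=1/\Lambda_0\ge1$ and $b_j=b_{j-1}+m_ja_j$. The integral $\int e^{z\cdot w}dw$ increases with $|z|$, so
$$\int e^{\sqrt n\,z\cdot w}dw\le\frac{e^{|z|^2/2b_r}}{\mathbb P(|g|^2\ge nb_r)}=\exp\Big(\frac{|z|^2}{2b_r}+\frac n2(b_r-1-\log b_r)+o(n)\Big).$$
Apply (R1) and use $1-\int_{m_j}^1q=\Lambda_j+m_jq_j$. Up to $o(1)$, twice the left side of (9) is at most
$$b_r-1-\log b_r+\sum_{j=1}^r\Big[\frac1{m_j}\log\frac{b_j}{b_{j-1}}-a_j(\Lambda_j+m_jq_j)\Big].$$
Since $\Lambda_{j-1}-\Lambda_j=m_j(q_j-q_{j-1})$, this equals
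$$\sum_{j=1}^r\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)(\log b_j-b_j\Lambda_j)+\frac{1+\log\Lambda_0}{m_1}+\frac{q_0}{\Lambda_0}-1 .$$
The inequality $\log b-b\Lambda\le-1-\log\Lambda$ bounds it by $2\Sigma(q)$, which proves (9).

The second estimate is that, for any two paths,
$$V_f(q')-V_f(q)\le C_f\sup_{0\le m\le1}\int_m^1(q-q'),\qquad C_f=\mathbb E|f_+(g)|/y^2 .\tag{10}$$
To see this, refine the levels so that the paths share them. Let $\tilde{\mathbb E}$ be expectation under the law tilted by the recursion defining $V_f$, and let $\tilde{\mathbb E}_j$ condition on levels up to $j$. Differentiating in the variances of levels $j$ and $j+1$ gives
$$\partial_{q_j}V_f=-\tfrac12(m_{j+1}-m_j)\Gamma_j,\qquad\Gamma_j=\tilde{\mathbb E}\big|\tilde{\mathbb E}_j\nabla f\big|^2 .$$
The $\Gamma_j$ are nonnegative and nondecreasing. They are at most $2C_f$, because $|\nabla f|^2=2|f|/y^2$ and $\tilde{\mathbb E}f\ge V_f\ge\mathbb Ef$. Integrating along the segment from $q$ to $q'$ and summing by parts proves (10).

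Now fix $\epsilon>0$ and maximize
$$\Psi=\frac{F_n}n-\beta\big[V_f(q)+(2C_f+1)\epsilon\big]+\sum_ja_j\Big[\frac12\int_{m_j}^1q-\epsilon\Big]-10\,n^{-1/3}\sum_i4^{-i}(u_i-2)^2$$
over $(\beta,a,u)\in[0,\alpha]\times[0,A]^{r+1}\times[1,3]^n$.

Since $F_n$ decreases in $\beta$, (9) gives $\Psi\le\Sigma(q)+\alpha|V_f(q)|-\epsilon\sum a_j+o(1)$. The maximum is at least $-o(1)$. So for a large fixed $A$ and all large $n$, the maximizer has every $a_j<A$. By (7) it also has $|u_i-2|\le0.3$. Maximality in $u$ then gives $\Omega_n\le7\sqrt n$, so Lemma 2 applies at the maximizers.

The condition $\partial_{a_j}\Psi\le0$ reads
$$\mathbb E\langle R\,\mathbf 1\{\gamma\wedge\gamma'\ge j\}\rangle\ge\int_{m_j}^1q-2\epsilon .$$
The event on the left has probability $1-m_j$. Hence $\int_m^1\bar q\ge\int_m^1q-2\epsilon$ at every $m=m_j$. Between levels the left side is concave and the right side is affine, so this holds for all $m$.

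Lemma 2 and (10) now give $\lim\mathcal C(f)\le V_f(q)+2C_f\epsilon$. This applies to any subsequence, so $\partial_\beta\Psi<0$ at the maximizer for all large $n$. Thus the maximizer has $\beta=0$, and (9) gives $\max\Psi\le\Sigma(q)+o(1)$.

Evaluate $\Psi$ at $\beta=\alpha$, $a=0$, $u_i=2$, and let $\epsilon\to0$. By (5) and (8),
$$\limsup_n n^{-1}\mathbb E\log\mathcal V_y\le\alpha\,U(\zeta_q/y,y)+y\Sigma(q).\tag{11}$$

Given a pair $(\zeta,\chi)$ allowed in (2), choose $\zeta_q=y\zeta$ on $[0,1-y\chi)$ and $\zeta_q=1$ afterwards. Then $y\Sigma(q)\to S(\zeta,\chi)$ as $y\to0$. By Lemma 1(a), the function (3) for the pair $(\zeta_q/y,y)$ is at most $\phi_{\chi+y}$. Dominated convergence gives $\limsup_{y\to0}U(\zeta_q/y,y)\le U(\zeta,\chi)$. With (11), this proves the upper half of Proposition 2.

***Lower bound on the volume—*** Take $r=1$, $m_1=y$ and $a=0$. Write $F_n=F_n(\alpha,0,u)$ and $F_n^+=F_n(\alpha+\alpha/n,0,u)$.

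Passing from $F_n$ to $F_n^+$ adds a Poisson($\alpha$) number of patterns. Regard $l$ patterns as a single one, with potential $f^{\oplus l}$ equal to the sum of theirs. Then
$$F_n^+-F_n=\sum_{l\ge0}\frac{e^{-\alpha}\alpha^l}{l!}\,\mathcal C(f^{\oplus l}),\qquad V_{f^{\oplus l}}=l\,V_f .\tag{12}$$

To remove a dimension, restrict $w$ to a hyperplane. Let $I(x)$ be the partition function for the uniform probability measure on $S^{n-1}\cap x^\perp$, divided by $\mathcal Z$. By rotation invariance,
$$F_{n-1}^+-F_n=\mathbb E\log I(g)+o(1).$$
The error accounts for the covariance of the perturbation, which changes uniformly by $o(1)$.

Let $g'$ be an independent copy of $g$. Let $c_n\sim\sqrt{n/2\pi}$ be the density at zero of one coordinate under $dw$. Compute the density at zero of $(g+yg')\cdot w$ in two ways, conditioning either on the Gibbs sample $w$ or on $g'$:
$$\frac{\langle e^{-(g\cdot w)^2/2y^2}\rangle}{\sqrt{2\pi y^2}}=c_n\,\mathbb E_{g'}\frac{I(g+yg')}{|g+yg'|}.$$
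Take logarithms and use Jensen's inequality to get
$$F_n-F_{n-1}^+\ge-\mathcal C(f^\circ)-\tfrac12\log(1+y^{-2})-o(1).\tag{13}$$

Let the $u_i$ be independent and uniform on $[1,3]$. Convexity and (7) give $\mathbb E_u\Omega_n=O(\sqrt n)$. So the hypothesis of Lemma 2 holds outside a set of $u$ of probability $o(1)$. On that exceptional set, (12) and (13) still bound $F_n^+-F_{n-1}^+$ below by a constant. Applying Lemma 2 along subsequences yields
$$\liminf_n\mathbb E_u(F_n^+-F_{n-1}^+)\ge\inf_q\big[\alpha V_f(q)-V_{f^\circ}(q)\big]-\tfrac12\log(1+y^{-2}).$$
Sum over $n$, and use (5), (8) and Proposition 1:
$$\liminf_n n^{-1}\mathbb E\log\mathcal V_y\ge s(\alpha)-\tfrac y2\log(1+y^{-2}).$$
This completes the proof of Proposition 2. ∎

***From the volume to exact labelings—*** Put $K_\sigma=\prod_\mu\sigma_\mu K$. Let $N^\delta_{n,p}$ count the $\sigma$ for which $\operatorname{dist}(Gw,K_\sigma)\le\delta\sqrt n$ for some unit $w$. Whp $\|G\|\le C\sqrt n$, and a spherical cap of radius $y$ has measure at least $(y/3)^n$. Hence, whp,
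$$N^y_{n,p}\,e^{-Cny\log(3/y)}\le\mathcal V_y\le N^\delta_{n,p}+2^pe^{-\delta^2n/2y},\tag{14}$$
with $C$ independent of $y$ and $\delta$.

Couple the data to $G$ by $O_\mu^{\mathsf T}=(G_\mu G_\mu^{\mathsf T})^{-1/2}G_\mu$. Let $A$ be the matrix stacking the $O_\mu^{\mathsf T}$, and put $B=G/\sqrt n$ and $\bar K_\sigma=K_\sigma/\sqrt n$. Since $G_\mu G_\mu^{\mathsf T}/n$ tends to the identity uniformly in $\mu$, we have $\|A-B\|\to0$ in probability.

A labeling $\sigma$ is admissible exactly when $Aw\in\operatorname{int}\bar K_\sigma$ for some $|w|\le1$. In particular, $N_{n,p}\le N_{n,p}^\delta$ whp for every $\delta>0$. A few extra dimensions give the converse.

**Lemma 3.** *Let $0<\epsilon<1$ and $n_0=\lfloor(1-\epsilon)n\rfloor$. There is $\delta>0$ such that $N_{n,p}\ge N^\delta_{n_0,p}$ whp, where the second count uses the first $n_0$ columns of $G$.*

*Proof.* Work on the event $\|B\|\le C$, $\|A-B\|\le\delta$. Suppose that $\sigma$ is counted by $N^\delta_{n_0,p}$, with witness $w_0\in S^{n_0-1}$, but is not admissible. Let $\Pi$ be the nearest-point projection onto $\bar K_\sigma$, and put $v_0=\Pi Aw_0$. Then $|v_0-Aw_0|\le2\delta$.

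Separation of convex sets gives a unit vector $\lambda$ with $\lambda\cdot v\ge|A^{\mathsf T}\lambda|$ for all $v\in\bar K_\sigma$. Thus
$$|A^{\mathsf T}\lambda|\le\lambda\cdot v_0\le A^{\mathsf T}\lambda\cdot w_0+2\delta\le|A^{\mathsf T}\lambda|+2\delta .$$
It follows that the component of $A^{\mathsf T}\lambda$ orthogonal to $w_0$ has norm at most $C\sqrt\delta$. It also follows that $\lambda\cdot(v_0-v)\le2\delta$ for all $v\in\bar K_\sigma$.

As in Minty's parametrization [16], encode both $v_0$ and $\lambda$ in the single point $x_0=v_0-\lambda$. The variational inequality for the projection gives
$$|v_0-\Pi x_0|^2\le\lambda\cdot(v_0-\Pi x_0)\le2\delta .$$
Replace $w_0$ and $x_0$ by nearby points $w$ and $x$ of fixed $\sqrt\delta$-nets of $S^{n_0-1}$ and of a ball of radius $C$ in $\mathbb R^{dp}$. Since $\Pi$ is $1$-Lipschitz, for small $\delta$ we obtain
$$|\Pi x-x|\ge\tfrac12,\qquad|Bw-\Pi x|\le C\sqrt\delta,\qquad|(1-ww^{\mathsf T})B^{\mathsf T}(\Pi x-x)|\le C\sqrt\delta .$$

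Fix $(\sigma,w,x)$ satisfying the first condition. The other two events are independent, because $Bw$ and $B(1-ww^{\mathsf T})$ are. Bounding the Gaussian densities shows that their probabilities are at most $(C\sqrt\delta)^{dp}$ and $(C\sqrt\delta)^{n-1}$.

There are at most $2^p(C/\sqrt\delta)^{n_0+dp}$ triples. The total probability is therefore at most $C^n\delta^{(\epsilon n-1)/2}$, with $C$ independent of $\delta$. This tends to zero if $\delta$ is small. ∎

*Proof of Theorem 1.* Let $b>s(\alpha)$. Proposition 2 and the left inequality in (14), with $y$ small, give $N_{n,p}\le e^{bn}$ whp. If $\alpha>\alpha_{\rm s}$ we may take $b<0$, so $N_{n,p}=0$ whp.

Suppose that $s(\alpha)>-\infty$. Take $y$ small in the right inequality of (14). For every $\delta>0$ and every $b<s(\alpha)$,
$$N^\delta_{n,p}\ge e^{bn}\quad\text{whp}.\tag{15}$$
The function $s$ is an infimum of affine functions with $s(0)=0$. So it is concave, and it is finite and continuous on $(0,\alpha_{\rm s})$. Apply (15) in dimension $n_0$, at load $\alpha/(1-\epsilon)$. Lemma 3 and the limit $\epsilon\to0$ give the matching lower bound. ∎

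In particular, (15) gives $N^y_{n,p}\ge1$ whp for every $y$. The left inequality in (14) then shows that
$$s(\alpha)\ge0\quad\text{whenever }s(\alpha)>-\infty .\tag{16}$$

***Shape of the entropy curve—*** It remains to prove Theorem 2. Put $h=\min(h_+,h_-)$.

*Proof of (a).* Let $\zeta\le1$. The reverse Minkowski inequality shows that $e^\Phi\ge e^{\Phi_+}+e^{\Phi_-}$ propagates along the flow. Hence $U\ge\log2+\Phi_+(0,0)$.

Apply Lemma 1(b) with $m=t_1=0$, so that $\tau=2D(0)S\ge1$. Since $h_+(\sqrt\tau g)\le\sqrt\tau\,h_+(g)$, it gives $\Phi_+(0,0)\ge-S/\alpha_{\rm c}$. Thus $s(\alpha)\ge\alpha\log2$ for $\alpha\le\alpha_{\rm c}$.

Conversely, for $\zeta=0$ and $\chi\to\infty$,
$$S+\alpha U=\alpha\log2+\frac{1-\alpha/\alpha_{\rm c}+o(1)}{2\chi}.$$
This gives $s(\alpha)\le\alpha\log2$, with strict inequality when $\alpha>\alpha_{\rm c}$. ∎

Parts (b) and (c) use the diffusion associated with a flow $\Phi$, as in [17]:
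$$dX_t=\zeta(t)J_t\,dt+dB_t,\qquad J_t=\nabla\Phi(t,X_t),\qquad X_0=0,$$
where $B$ is now a Brownian motion. On each step of $\zeta$, the process $X$ is Brownian motion reweighted by $e^{\zeta\Phi}$. Its drift grows at most linearly. Itô's formula and differentiation of $T_{m,\tau}$ give three facts:

- The process $\Phi(t,X_t)-\frac12\int_0^t\zeta|J|^2$ is a martingale.
- We have $dJ_t=\nabla^2\Phi\,dB_t$, and $\mathbb E\Delta\Phi(t,X_t)$ is nonincreasing in $t$. At $t=1$, Hessians are understood almost everywhere.
- The derivative of $\Phi(0,0)$ in the terminal function is the terminal law of $X$.

**Lemma 4.** *There is a constant $C$, depending only on $K$, such that*
$$\sqrt{-2D(t)\Phi_\pm(t,x)}\le h_\pm(x)+C\sqrt{1-t}.$$

*Proof.* Suppose that $\phi\le0$ and that $\phi+|x|^2/2D$ is convex. Evaluating $\phi$ at $x+D\nabla\phi(x)$ gives
$$D|\nabla\phi|\le\sqrt{-2D\phi}.\tag{17}$$
So $\sqrt{-2D\phi}$ is $1$-Lipschitz. By Lemma 1(a) and symmetry, it suffices to bound $\Phi_+(t,x)$ for $x\in K$ and $t<1$.

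Put $m=D(t)/(2(1-t))$. Let $t_1\ge t$ be the first time at which $\zeta\ge m$, or $t_1=1$ if there is none. Then $D(t_1)\ge D(t)/2$.

For $x\in K$ we have $x+K_0\subset K$, where $K_0$ is the cone obtained by setting $\kappa=0$. Hence $\Phi_+(t_1,x)\ge m^{-1}\log\mathbb P(g\in K_0)$ on $K$. By the Lipschitz property,
$$-2D(t_1)\Phi_+(t_1,\cdot)\le(h_++C\sqrt{1-t})^2$$
everywhere. Jensen's inequality on $[t,t_1]$ now gives $\Phi_+(t,x)\ge-C(1-t)/D(t)$ for $x\in K$. ∎

*Proof of (b).* For a structured problem $K\cup-K\ne\mathbb R^d$, so $\mathbb Eh(g)^2>0$. Taking $\zeta=0$ and $\chi\to0$ in (2) gives $\alpha_{\rm s}\le1/\mathbb Eh(g)^2<\infty$. The function $s$ is concave and upper semicontinuous. By (a) and (16), all the remaining claims follow once $s(\alpha_{\rm s})\le0$.

*Step 1: reduction to the uncertainty of one label.* Let $U_0(\zeta,\chi)$ be the value at $(0,0)$ of the flow of $-h^2/2\chi$. For $\zeta\le1$ we have $U_0\le U$. Multiplying $(\zeta,\chi)$ by a positive constant divides both $S$ and $U_0$ by that constant.

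So for each small $\eta>0$ there is a pair, possibly with $\zeta$ exceeding $1$, such that
$$D(0)=\eta,\qquad S+(\alpha_{\rm s}+\eta^2)U_0<0 .$$
Lemma 4 gives $U_0\ge\Phi_+(0,0)\ge-C/\eta$. By Proposition 1,
$$s(\alpha_{\rm s})\le\alpha_{\rm s}(U-U_0)+C\eta .$$

Let $\Phi$ be the flow (3) on $[0,t_0]$, and let $X$ be its diffusion. Note that $1-t_0\le D(t_0)\le\eta$. Put $\pi_\pm=e^{\Phi_\pm-\Phi}(t_0,X_{t_0})$, so that $\pi_++\pi_-=1$. At time $t_0$ the flow defining $U_0$ dominates $\max_\pm\Phi_\pm$. Convexity in the terminal function therefore gives
$$U-U_0\le-\mathbb E\log\max_\pm\pi_\pm\le4\,\mathbb E\,\pi_+\pi_- .$$
It suffices to show that $\mathbb E\,\pi_+\pi_-\to0$ as $\eta\to0$.

*Step 2: bounds on the diffusion.* We have $\max_\pm\Phi_\pm\le\Phi\le\log2$, and $\Phi+|x|^2/2D$ is convex by (4). Lemma 4 and (17) give
$$D|\nabla\Phi|\le\sqrt{2D(\log2-\Phi)}\le h+C\sqrt{1-t+\eta}.\tag{18}$$
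Let $\theta\le t_0$ be a stopping time, with conditional expectation $\mathbb E_\theta$. The martingale property, Lemma 1(a) and the Cauchy–Schwarz inequality give
$$\log2-\Phi(\theta,X_\theta)\ge\mathbb E_\theta\Big[\frac{h(X_{t_0})^2}{2D(t_0)}+\frac12\int_\theta^{t_0}\zeta|J|^2\Big]\ge\frac{\mathbb E_\theta\big(h(X_{t_0})+|\int_\theta^{t_0}\zeta J|\big)^2}{2D(\theta)}.$$
Combined with (18), the case $\theta=0$ yields $\mathbb E|X_{t_0}|^2\le C$. For general $\theta$ we get
$$\mathbb E_\theta\big[h(X_{t_0})+|X_{t_0}-X_\theta|-h(X_\theta)\big]\le C\sqrt{1-\theta+\eta}.\tag{19}$$

*Step 3: the label is determined away from the origin.* By (18) and the second-moment bound,
$$t_0\,\mathbb E\Delta\Phi(t_0,X_{t_0})\le\int_0^{t_0}\mathbb E\Delta\Phi(t,X_t)\,dt=\mathbb E\,B_{t_0}\!\cdot J_{t_0}\le C/D(t_0).$$
At time $t_0$, Lemma 1(a) gives $\Delta\Phi\ge-d/D+\pi_+\pi_-|\nabla\Phi_+-\nabla\Phi_-|^2$. Hence
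$$\mathbb E\big[\pi_+\pi_-\,|D\nabla\Phi_+-D\nabla\Phi_-|^2(t_0,X_{t_0})\big]\le C\eta .\tag{20}$$

By Lemmas 1(a) and 4, the convex functions $D(t_0)\Phi_\pm(t_0,x)+|x|^2/2$ converge to $(|x|^2-h_\pm^2)/2$ as $\eta\to0$. Their gradients therefore converge, locally uniformly, to the projections onto $\pm K$.

If $\kappa>0$, the two projections differ everywhere. Then (20) and the tightness of $X_{t_0}$ finish the proof. If $\kappa=0$, they differ at every $x\ne0$, because $K\cap-K=\{0\}$ and $K$ has nonempty interior. It remains to show that $X_{t_0}$ does not accumulate at the origin in that case.

*Step 4: no mass at the origin.* Let $\kappa=0$. By homogeneity and compactness, $h(x)\le(1-c)|x|$. Since $\zeta$ is nondecreasing, $\zeta(t)\le D(t)/(1-t)$.

Consider $X_t/\sqrt{1-t}$ in the time variable $-\log(1-t)$, for $1-t\ge\eta$. It has unit noise and, by (18), drift at most $C(1+|x|)$. In each unit of time it therefore leaves the ball of radius $b$ with probability at least $c(b)>0$. So there is $\tau_b>0$ such that, for all $\eta<\tau_b$, its exit time $\theta$ satisfies $\theta\le1-\tau_b$ with probability at least $1-1/b$.

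On that event $|X_\theta|=b\sqrt{1-\theta}$. The bracket in (19) is always nonnegative. It is at least $c|X_\theta|/2$ when $|X_{t_0}|\le cb\sqrt{\tau_b}/2$. Markov's inequality gives
$$\mathbb P\big(|X_{t_0}|\le cb\sqrt{\tau_b}/2\big)\le C/b .$$
Together with Step 3, this yields $\limsup_{\eta\to0}\mathbb E\,\pi_+\pi_-\le C/b$. Let $b\to\infty$. ∎

*Proof of (c).* Suppose that $s(\alpha_{\rm s}-\epsilon)<b\epsilon$ for a fixed $b$, along a sequence $\epsilon\to0$. Choose pairs allowed in (2) with $S+(\alpha_{\rm s}-\epsilon)U\le b\epsilon$. Since $S+\alpha_{\rm s}U\ge0$, we get $U\ge-b$, so $S$ is bounded. As $S\ge\frac12\log(1+1/\chi)$, the parameter $\chi$ stays bounded away from zero.

Halving the pair gives
$$S(\zeta/2,\chi/2)=2S(\zeta,\chi),\qquad U(\zeta/2,\chi/2)=2\Phi(0,0),$$
where $\Phi$ is now the $\zeta$-flow of $\psi=\frac12\phi_{\chi/2}$. The difference $\phi_\chi-\psi$ is positive. It is bounded away from zero on each ball, uniformly along the sequence. The diffusion of $\Phi$ satisfies
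$$\mathbb E|X_1-B_1|^2\le\mathbb E\int_0^1\zeta|J|^2\le2\big(\sup\psi-\mathbb E\psi(g)\big)\le C .$$
Convexity therefore gives $U(\zeta,\chi)-\Phi(0,0)\ge\mathbb E(\phi_\chi-\psi)(X_1)\ge c$.

Inserting the halved pair in (2) yields $s(\alpha_{\rm s}-\epsilon)\le2b\epsilon-2c(\alpha_{\rm s}-\epsilon)$. For small $\epsilon$ this contradicts (16). ∎

***Pairs and margin classifiers—*** Consider pairs with overlap $\rho\in(-1,1)$ and $\kappa=0$. Let $\psi_2=1-\pi^{-1}\arccos\rho$, as in [2]. The variable $h_+(g)^2$ is chi-squared with $0$, $1$ or $2$ degrees of freedom, with probabilities $\psi_2/2$, $1/2$ and $(1-\psi_2)/2$. Taking $\zeta\equiv1$ and $z=(1+1/\chi)^{-1/2}$ in (2) gives
$$s(\alpha)\le s_1(\alpha)=\inf_{0<z<1}\big[\alpha\log\theta(z)-\log z\big],\qquad\theta(z)=\psi_2+z+(1-\psi_2)z^2 .$$
The coefficients of $\theta$ are those of (1). The solution of that recurrence is $C_{n,p}=2\sum_{j<n}[z^j]\theta(z)^{p-1}$, and Cramér's theorem shows that its growth rate is $s_1$.

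The function $s_1$ is finite and concave, so its slopes at $\alpha_{\rm s}$ are finite. Theorem 2(c) then forces $s_1(\alpha_{\rm s})>0$. Thus the recurrence overestimates the typical count by an exponential factor on a whole interval of satisfiable loads.

For isolated points with margin $\kappa>0$, take $d=1$ and $h_\pm(x)=(\kappa\mp x)_+$. Equation (2) is then the entropy left open in [2]. Its linear part ends at Gardner's capacity $1/\mathbb E(\kappa-g)_+^2$ [6]. It returns to zero at a strictly larger load, which is at most $1/\mathbb E(\kappa-|g|)_+^2$.

***Discussion—*** The non-monotonic entropy proposed in [2] is a property of typical data, for every structured geometry and every positive margin, and its zero is the satisfiability transition. The critical behavior, however, differs from that of the mean-field count. For pairs, the mean-field entropy crosses zero with finite slope, whereas the typical entropy reaches zero earlier and with a vertical tangent.

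Several questions remain open. The theorems do not describe $N_{n,p}$ in the critical window, or the exponent with which $s$ vanishes. They also do not locate the first load at which $s$ departs from $s_1$, or establish the full replica symmetry breaking predicted in [5].
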